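\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\kalg}{\mathsf{DPKendall}}
\newcommand{\malg}{\mathsf{MaxKendall}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tdup}{\tau_{\mathrm{dup}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Simpler, Corrected Utility Guarantee \\ for Private Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The utility theorem of Dick, Gillenwater, and Joseph says that their private algorithm $\kalg$ recovers the informative features of a Gaussian linear model, even when features are duplicated. That theorem is false as stated, so it cannot be proved at full strength. This work gives a short, self-contained proof of a corrected version. The corrected theorem covers exactly the models on which the algorithm's failure probability tends to zero, and it adds a sampling term that no algorithm can avoid in general. The proof uses no Gaussian integrals and no Gumbel tail bounds. It also shows that replacing one average in the algorithm by a maximum gives recovery in every model, with the same privacy and running time.
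\end{abstract}

\section{Introduction}
Private linear regression becomes harder as the number of features $d$ grows, which makes it attractive to select $k \ll d$ features first. Dick, Gillenwater, and Joseph~\cite{DGJ23} designed $\kalg$ for this purpose. In each of $k$ rounds it privately picks a feature with high Kendall correlation to the label and low average correlation to the earlier picks.

Their main theorem~\cite[Theorem 3.8]{DGJ23} considers a label that is a noisy linear function of $k$ independent Gaussian features, each of which may appear several times. Let $\tmin$ be the smallest absolute Kendall correlation between one of these features and the label. (It equals $2/\pi$ times the smallest absolute arctangent in their statement.) The theorem asserts that
\begin{equation}\label{eq:claimed}
n = \Omega\left(\frac{k\ln(dk/\eta)}{\eps\,\tmin}\right)
\end{equation}
samples suffice to select one copy of each informative feature with probability $1-O(\eta)$.

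This assertion fails for two separate reasons. First, averaging dilutes the penalty on a duplicate, so a second copy of a strong feature can beat a weak feature however large $n$ is. Second, detecting a correlation of size $\tmin$ can take on the order of $1/\tmin^2$ samples even without privacy. We therefore prove a corrected statement.

\subsection{Our Contributions}
Our results use an explicit \emph{margin} $\gamma \le \tmin$, defined in Equation~\ref{eq:margin}.
\begin{enumerate}
\item We give a short proof that, if $\gamma>0$, then $\kalg$ succeeds with probability $1-2\eta$ from
\[
O\left(\frac{\ln(d/\eta)}{\gamma^2}+\frac{k\ln(dk/\eta)}{\eps\,\gamma}\right)
\]
samples (Theorem~\ref{thm:utility}). This is the rate in Equation~\ref{eq:claimed} whenever $\gamma=\Omega(\tmin)$ and $\eps=O(k\tmin)$. For a variant that we call $\malg$, the same proof works in every model with $\tmin$ in place of $\gamma$.
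\item We show that both corrections are necessary (Section~\ref{sec:counter}). If $\gamma\le0$, the failure probability of $\kalg$ does not tend to zero. For $k=1$ and weak signals, the first term of our bound is optimal up to a constant among all algorithms.
\end{enumerate}

\subsection{Related Work}
The closest work is~\cite{DGJ23}, whose arXiv version we follow. We know of no other proof or correction of its utility theorem. The algorithm, the model, the privacy guarantee, and the plan of bounding sampling error and privacy noise separately all come from that paper. We use none of its lemmas. Section~\ref{subsec:discussion} compares the two arguments.

Our tools are classical. The Kendall correlation of a Gaussian pair goes back to Sheppard~\cite{S99} and Greiner~\cite{G09}, and the planar argument we use for it is familiar from random hyperplane rounding~\cite{GW95}. Li, Peng, Zhang, and Zhu~\cite{LPZZ12} analyzed non-private screening by Kendall correlation. We treat noisy selection by the standard analysis of the exponential mechanism~\cite{MT07}, whose equivalence with Gumbel noise underlies the work of Durfee and Rogers~\cite{DR19}. Our lower bounds use standard changes of measure~\cite[Chapter 2]{T09}.

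The score used by $\kalg$ has the form of the mRMR criterion of Peng, Long, and Ding~\cite{PLD05}. For mutual information, Macedo, Oliveira, Pacheco, and Valadas~\cite{MOPV17} observed that an average undervalues redundancy and that the maximum used by maxMIFS (see~\cite{POPV16}) does better. $\malg$ borrows this idea. Other private selection methods include those of Swope et al.~\cite{SKDRR24} and Gu and Cai~\cite{GC26}. These are different algorithms, which rely on bounded or clipped data.

\section{Preliminaries}
A database consists of $n$ records in $\mathbb{R}^d\times\mathbb{R}$. We write $X_1,\ldots,X_d$ for the features and $Y$ for the label.

\begin{definition}[\cite{DMNS06}]
An algorithm is \emph{$\eps$-DP} if adding or removing one record changes the probability of any set of outputs by a factor of at most $e^\eps$.
\end{definition}

Gumbel noise of scale $b$ has distribution function $\exp(-e^{-x/b})$. We need one well-known property of it.

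\begin{lemma}\label{lem:gumbel}
If $G_i$ are independent Gumbel variables of scale $b$, then index $i$ maximizes $c_i+G_i$ with probability proportional to $e^{c_i/b}$.
\end{lemma}
\begin{proof}
The variables $e^{-(c_i+G_i)/b}$ are independent exponentials with rates $e^{c_i/b}$. Each is the smallest with probability proportional to its rate.
\end{proof}

The only outside result in the utility proof is the bounded differences inequality.

\begin{lemma}[\cite{M89}]\label{lem:mcd}
Let $T$ be a function of $n$ independent inputs that changes by at most $c$ when any one input is replaced. Then $\PP[|T-\EE T|\ge s]\le 2\exp(-2s^2/(nc^2))$ for all $s>0$.
\end{lemma}

\section{Feature Selection Algorithm}
Section~\ref{subsec:kendall} defines the statistic, Section~\ref{subsec:algo} recalls the algorithm, and Section~\ref{subsec:utility} proves the utility guarantee.

\subsection{Kendall Rank Correlation}\label{subsec:kendall}
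We use the normalization of~\cite{DGJ23}, rewritten as a sum of signs.

\begin{definition}[\cite{K38}]
For observations $(U_1,V_1),\ldots,(U_n,V_n)$, let $h_{ii'}=-1$ if $(U_i-U_{i'})(V_i-V_{i'})<0$, and let $h_{ii'}=1$ otherwise. Set
\[
\hat\tau(U,V)=\frac1{n-1}\sum_{i<i'}h_{ii'},
\]
with $\hat\tau=0$ if $n\le1$. For i.i.d.\ observations with atomless marginals, set $\tau(U,V)=\EE h_{12}$.
\end{definition}

Thus $\frac2n\hat\tau$ is an average of $\binom n2$ signs and has mean $\tau$. Clearly $\tau(U,U)=1$. If $U$ and $V$ are independent, then $h_{12}$ is a product of two independent fair signs, so $\tau(U,V)=0$.

\subsection{\texorpdfstring{$\kalg$}{DPKendall}}\label{subsec:algo}
Given a set $A$ of selected indices, each $i\notin A$ has score
\begin{equation}\label{eq:score}
c_A(i)=|\hat\tau(X_i,Y)|-\frac1{|A|}\sum_{l\in A}|\hat\tau(X_i,X_l)|,
\end{equation}
where the penalty is zero if $A$ is empty. $\kalg$ starts from $A=\emptyset$. In round $t=1,\ldots,k$ it perturbs the scores by independent Gumbel noise of scale $b_t$ and adds the maximizer to $A$. Here $b_1=3k/\eps$, and $b_t=6k/\eps$ for $t>1$.\footnote{We follow Equation 1 and the prose of~\cite{DGJ23}. The pseudocode there negates the penalty twice, which we take to be a typo. Both counterexamples in Section~\ref{sec:counter} also apply to the literal pseudocode: in the first a duplicate scores even higher, and the second has only one round.} We write $\malg$ for the same algorithm with the average over $l\in A$ replaced by a maximum.

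The next result is~\cite[Theorem 3.4]{DGJ23}, extended to the variant. The utility proof does not depend on it.

\begin{theorem}
Both algorithms are $\eps$-DP and take time $O(dkn\log n)$.
\end{theorem}
\begin{proof}
Adding a record to a database of size $n\ge1$ gives $n\hat\tau'=(n-1)\hat\tau+R$, where $R$ is a sum of $n$ signs. Since $|\hat\tau|\le n/2$, we get $|\hat\tau'-\hat\tau|=|R-\hat\tau|/n\le3/2$. A score in round $t$ therefore moves by at most $b_t\eps/(2k)$. By Lemma~\ref{lem:gumbel}, the conditional probability of each pick changes by a factor of at most $e^{\eps/k}$. Multiplying over rounds gives privacy. Each algorithm computes at most $dk$ correlations, and each correlation is an inversion count, which merge sort finds in time $O(n\log n)$~\cite{K66}.
\end{proof}

\subsection{Utility Guarantee}\label{subsec:utility}
Let the \emph{population score} $q_A(i)$ be the algorithm's score with $\tau$ in place of $\hat\tau$. We show that every pick nearly maximizes this score (Lemma~\ref{lem:greedy}) and evaluate $\tau$ for Gaussians (Lemma~\ref{lem:angle}). The guarantee (Theorem~\ref{thm:utility}) then follows by comparing three numbers.

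\begin{lemma}\label{lem:greedy}
Run either algorithm on $n\ge2$ i.i.d.\ records with atomless marginals, and let $\alpha>0$. Except with probability at most
\[
p(n,\alpha)=2d^2e^{-n\alpha^2/200}+dk\,e^{-n\eps\alpha/(60k)},
\]
every round picks an index $i$ with $q_A(i)>\max_{l\notin A}q_A(l)-\alpha$.
\end{lemma}
\begin{proof}
Let $s=\alpha/5$. Replacing a record changes at most $n-1$ of the $\binom n2$ signs, so it moves $\frac2n\hat\tau$ by at most $4/n$. Apply Lemma~\ref{lem:mcd} to the at most $d^2$ pairs among $X_1,\ldots,X_d,Y$. Except with probability $2d^2e^{-ns^2/8}$, all of them satisfy $|\frac2n\hat\tau-\tau|<s$. In that case $|\frac2nc_A(i)-q_A(i)|<2s$ for all $A$ and all $i\notin A$ simultaneously.

Now condition on the data and the earlier rounds. By Lemma~\ref{lem:gumbel}, an index whose value of $\frac2nc_A$ trails the largest by at least $s$ is picked with probability at most $e^{-ns/(2b_t)}\le e^{-ns\eps/(12k)}$. Sum this over $d$ indices and $k$ rounds. Outside the two bad events, each pick loses less than $2s+s+2s=\alpha$ in population score.
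\end{proof}

Next we fix the data distribution.

\begin{definition}[\cite{DGJ23}]\label{def:model}
In the \emph{Gaussian model}, records are i.i.d.\ and $Y=\sum_{j=1}^k\beta_jX_j+\xi$, where the variables $X_j\sim N(\mu_j,\sigma_j^2)$ for $j\in[k]$ and $\xi\sim N(0,\sigma_e^2)$ are independent. The \emph{group} $S_j\subseteq[d]$ contains $j$ and the indices of all features identical to $X_j$. Each feature outside the groups is atomless and independent of $Y$. An algorithm \emph{succeeds} if it selects exactly one index from each group.
\end{definition}

The condition on features outside the groups is implicit in~\cite{DGJ23}, which excludes ties and whose proof treats these features as uncorrelated with the label. We assume $\beta_j\sigma_j\ne0$ for all $j\in[k]$, since otherwise Equation~\ref{eq:claimed} is vacuous. Write
\[
r_j^2=\sum_{l\in[k]\setminus\{j\}}\beta_l^2\sigma_l^2+\sigma_e^2,\qquad
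\theta_j=\arctan\frac{\beta_j\sigma_j}{r_j}\in\left[-\frac\pi2,\frac\pi2\right],\qquad
\tau_j=\frac2\pi|\theta_j|.
\]

\begin{lemma}\label{lem:angle}
In the Gaussian model, $|\tau(X_j,Y)|=\tau_j$ for each $j\in[k]$.
\end{lemma}
\begin{proof}
For two independent records, $(X_j-X_j',\,Y-Y')$ has the law of $\sqrt2\,(\sigma_jZ_1,\ \beta_j\sigma_jZ_1+r_jZ_2)$, where $Z$ is a standard Gaussian in the plane. The vectors $(\sigma_j,0)$ and $(\beta_j\sigma_j,r_j)$ meet at angle $\pi/2-\theta_j$. The two differences therefore have opposite signs exactly when $Z$ lies in one of two opposite wedges of that angle. The direction of $Z$ is uniform, so $\PP[h_{12}=-1]=1/2-\theta_j/\pi$ and $\tau(X_j,Y)=2\theta_j/\pi$.
\end{proof}

Let $\tmin=\min_j\tau_j$. Let $\tdup$ be the largest $\tau_j$ with $|S_j|\ge2$, or zero if no feature is duplicated. The \emph{margin} is
\begin{equation}\label{eq:margin}
\gamma=\tmin-\max\left\{0,\ \tdup-\frac1{k-1}\right\},
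\end{equation}
with $\gamma=\tmin$ if $k=1$. In particular, $\gamma=\tmin$ whenever $k\le2$ or there are no duplicates.

\begin{theorem}\label{thm:utility}
In the Gaussian model, let $0<\eta<1/2$. If $\gamma>0$ and
\[
n\ \ge\ \frac{200\ln(2d^2/\eta)}{\gamma^2}+\frac{60k\ln(dk/\eta)}{\eps\,\gamma},
\]
then $\kalg$ succeeds with probability at least $1-2\eta$. The same guarantee holds for $\malg$ in every Gaussian model, with $\tmin$ in place of $\gamma$.
\end{theorem}
\begin{proof}
Since $p(n,\gamma)\le2\eta$, it suffices to show success on the event of Lemma~\ref{lem:greedy} with $\alpha=\gamma$. Suppose inductively that $A$ consists of fewer than $k$ indices from distinct groups. Two features have $\tau=1$ if they share a group and $\tau=0$ if they lie in different groups. So by Lemma~\ref{lem:angle}, each $i\notin A$ has
\begin{equation}\label{eq:cases}
q_A(i)\ \begin{cases}
=\tau_j & \text{if } i\in S_j \text{ and } S_j\cap A=\emptyset,\\
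=\tau_j-1/|A| & \text{if } i\in S_j \text{ and } S_j\cap A\ne\emptyset,\\
\le0 & \text{if $i$ is in no group.}
\end{cases}
\end{equation}
An index of the first kind exists and scores at least $\tmin$. Indices of the other two kinds score at most $\tmin-\gamma$. The next pick is therefore of the first kind, which completes the induction.

For $\malg$, the middle line becomes $\tau_j-1\le0$, so the same argument works with $\alpha=\tmin$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
Theorem~\ref{thm:utility} differs from the original statement by its margin and its sampling term. Sections~\ref{subsec:dup} and~\ref{subsec:weak} show that neither can be dropped, and Section~\ref{subsec:discussion} relates them to the original proof.

\subsection{Duplicated Features}\label{subsec:dup}
When the margin is negative, Lemma~\ref{lem:greedy} forces failure.

\begin{theorem}\label{thm:negative}
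If $\gamma<0$, then $\kalg$ succeeds with probability at most $p(n,|\gamma|/2)$, which tends to zero as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $\alpha=|\gamma|/2$. Some group $S_a$ with $|S_a|\ge2$ has $\tau_a-\frac1{k-1}=\tmin+2\alpha$. Suppose that the event of Lemma~\ref{lem:greedy} holds and that the algorithm succeeds, so Equation~\ref{eq:cases} applies in every round. Let $S_j$ be the last group selected. It was available in the round that selected a group with score $\tmin$, so $\tau_j<\tmin+\alpha$. In particular $j\ne a$. In the last round, an unused member of $S_a$ then has population score $\tmin+2\alpha>\tau_j+\alpha$, a contradiction.
\end{proof}

For a concrete case, take $k=3$ and $d=4$. Let $X_1,X_2,X_3,\xi$ be independent standard Gaussians, and set
\[
X_4=X_1,\qquad Y=4X_1+X_2+X_3+\xi.
\]
Then
\[
\tdup=\frac2\pi\arctan\frac4{\sqrt3}>\frac2\pi\arctan\sqrt3=\frac23,
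\qquad
\tmin=\frac2\pi\arctan\frac1{\sqrt{18}}<\frac1{2\pi}<\frac16,
\]
so $\gamma<\frac16-(\frac23-\frac12)=0$. For every fixed $\eps$ the success probability tends to $0$, whereas~\cite[Theorem 3.8]{DGJ23} implies that it tends to $1$.

Appendix~\ref{app:zero} treats $\gamma=0$. Together with Theorems~\ref{thm:utility} and~\ref{thm:negative}, it shows that the failure probability of $\kalg$ tends to zero if and only if $\gamma>0$.

\subsection{Weak Features}\label{subsec:weak}
The second obstruction needs no duplicates and applies to non-private algorithms as well.

\begin{theorem}\label{thm:weak}
Let $d\ge2$, $\beta>0$, and $0<\eta\le1/4$. Let $P_j$ be the law of $n$ i.i.d.\ records in which $X_1,\ldots,X_d,\xi$ are independent standard Gaussians and $Y=\beta X_j+\xi$. If, for every $j\in[d]$, an algorithm outputs $j$ with probability at least $1-\eta$ under $P_j$, then
\[
n\ge\frac1{4\beta^2}\ln\frac{3d}{8\eta}.
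\]
\end{theorem}
\begin{proof}
Let $P_0$ be the corresponding law with $Y=\xi$. Under $P_0$, some $j$ is output with probability $v\le1/d$. Under $P_j$, it is output with probability $w\ge1-\eta$. Conditioning on the features gives $\mathrm{KL}(P_j\|P_0)=\mathrm{KL}(P_0\|P_j)=n\beta^2/2$. Passing to the indicator that the output is $j$ cannot increase either divergence. Adding the two resulting inequalities gives
\[
n\beta^2\ge(w-v)\ln\frac{w(1-v)}{v(1-w)}\ge\frac14\ln\frac{3d}{8\eta}.\qedhere
\]
\end{proof}

$\kalg$ treats indices symmetrically, so success under $P_1$ implies success under every $P_j$. Here $k=1$ and $\gamma=\tmin=\frac2\pi\arctan\beta$, which lies in $[\beta/2,\beta]$ for $\beta\le1$. The lower bound thus matches the first term of Theorem~\ref{thm:utility} up to a constant. For fixed $d$, $\eps$, and small $\eta$, it grows as $1/\beta^2$ when $\beta\to0$, while Equation~\ref{eq:claimed} grows only as $1/\beta$.

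\subsection{Discussion}\label{subsec:discussion}
\textbf{Locating the Gaps}. The proof in~\cite{DGJ23} notes that two copies have empirical correlation about $n/2$, but it does not account for the division by $|A|$ in Equation~\ref{eq:score}. This is where the margin enters. That proof then reaches the condition $n\tmin=\Omega\big((\sqrt n+k/\eps)\ln(dk/\eta)\big)$ and loses the $\sqrt n$ term when solving for $n$. This is where the sampling term enters. Whenever $\gamma=\Omega(\tmin)$, that intermediate condition implies the hypothesis of Theorem~\ref{thm:utility}.

\textbf{Comparing the Proofs}. The original argument computes $\tau(X_j,Y)$ through a chain of Gaussian integrals ending in a table lookup. Lemma~\ref{lem:angle} measures one angle. The original derives a two-sided Gumbel tail bound from a density comparison and power series. Lemma~\ref{lem:greedy} never bounds the noise and only compares two selection probabilities. Finally, the original tracks errors separately for each type of correlation. Here a single distribution-free lemma absorbs all of the error, and the Gaussian model enters only through Equation~\ref{eq:cases}.

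\section{Conclusion}
Our results have some limits. We do not claim that the sample bound is optimal for every model or that its constants are tight. We also have not tested $\malg$ on real data. The counterexamples concern only the utility theorem of~\cite{DGJ23} and do not affect that paper's privacy guarantee or experiments.

Within the Gaussian model, the question of when recovery occurs is settled. $\kalg$ succeeds with probability tending to one exactly when its margin is positive, $\malg$ always does, and one short argument proves both guarantees.

\appendix
\section{Zero Margin}\label{app:zero}
This section completes the converse to Theorem~\ref{thm:utility}. The idea is that a model with zero margin is statistically close to one with negative margin.

\begin{lemma}
Fix $\eps>0$ and a Gaussian model with $\gamma=0$. The failure probability of $\kalg$ stays bounded away from zero as $n\to\infty$.
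\end{lemma}
\begin{proof}
Choose $a$ with $|S_a|\ge2$ and $\tau_a=\tdup$, and choose $m$ with $\tau_m=\tmin$. Then $\tau_a-\tau_m=\frac1{k-1}$, so $a\ne m$ and $r_a>0$. Let $P$ be the law of one record. For $0<u<1$, let $L$ be the ratio of the $N(\mu_a,(1+u)\sigma_a^2)$ density to the $N(\mu_a,\sigma_a^2)$ density, evaluated at $X_a$. Define $Q$ by $dQ=L\,dP$. Direct integration gives
\[
\EE_P L^2=\frac1{1+u}\left(\frac2{1+u}-1\right)^{-1/2}=(1-u^2)^{-1/2}.
\]

The law $Q$ satisfies Definition~\ref{def:model} with a larger variance for $X_a$, except that features outside the groups may now depend on $Y$. Those features remain atomless, and the proof of Theorem~\ref{thm:negative} uses only the first two lines of Equation~\ref{eq:cases}. That theorem therefore applies to $Q$.

Under $Q$, the value $\tau_m$ decreases, while $\tau_a$ becomes $\frac2\pi\arctan(\sqrt{1+u}\,|\beta_a|\sigma_a/r_a)$. This expression has a continuous positive derivative for $u\in[0,1]$. Hence the margin of $Q$ is at most $-2cu$, for a constant $c>0$ depending only on $P$.

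Take $u=C/\sqrt n$. By Theorem~\ref{thm:negative}, the success probability under $Q$ is at most
\[
p(n,cu)=2d^2e^{-c^2C^2/200}+dk\,e^{-cC\eps\sqrt n/(60k)}.
\]
Fix $C$ so that the first term is at most $1/4$. For large $n$, the failure event $F$ then has probability at least $1/2$ under $Q$. By Cauchy--Schwarz,
\[
\frac14\le\PP_Q[F]^2\le\PP_P[F]\,(\EE_PL^2)^n=\PP_P[F]\left(1-\frac{C^2}n\right)^{-n/2}.
\]
Thus $\liminf_{n\to\infty}\PP_P[F]\ge\frac14e^{-C^2/2}>0$.
\end{proof}

\end{document}
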